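\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\coNN}{\textup{co-2\textsc{NExpTime}}}
\newcommand{\NN}{\textup{2\textsc{NExpTime}}}
\newcommand{\Hor}{\mathrm{Hor}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\claim}[1]{\par\smallskip\noindent\underline{Claim~#1:}\ }
\newcommand{\claimproof}{\par\smallskip\noindent\underline{Proof:}\ }
\newcommand{\claimend}{\hfill$\Diamond$\par\smallskip}

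\begin{document}

\title{Beyond Separateness of Variables\\ --- \\ Deciding the Quantifier Alternation Hierarchy\\ for Stratified Sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separateness of variables is one reason why quantifier alternations can be removed from a first-order sentence. We ask how many alternations can be removed altogether. Two many-sorted sentences are \emph{stratified} if, for a common order on the sorts, all their function symbols and Skolem functions lead from smaller sorts to larger ones. We prove that for every $k \geq 1$ it is decidable, and in fact \coNN-complete, whether two stratified sentences have a $\Sigma_k$ separator over arbitrary (finite or infinite) structures. As a consequence, given any relational prenex sentence, one can compute the least level of the alternation hierarchy that is attainable no matter which quantifier-free formulas, over the same variables, replace its atoms. For $k=2$ this yields the largest class of prenex sentences that is closed under such replacements and translates into the Bernays--Sch\"onfinkel--Ramsey fragment. Membership in this class can be tested in elementary time, although the shortest translations have non-elementary length. With the G\"odel--Kalm\'ar--Sch\"utte fragment as the target, and non-prenex input admitted, the corresponding question is undecidable. The positive results rest on a preservation theorem that covers all levels of the hierarchy and holds for arbitrary sentences.
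\end{abstract}

\section{Introduction}

Work on the classical decision problem has traditionally sorted first-order sentences by their quantifier prefix~\cite{BGG}. A prefix, however, may contain alternations that the sentence does not need. Sturm, Voigt, and Weidenbach~\cite{SVW} found a syntactic cause of this. Two sets of variables are \emph{separated} if no atom contains variables from both, and when the universal variables are separated from the existential ones, any prefix can be traded for $\exists^*\forall^*$. Voigt~\cite{Voigt19} turned this observation into a method for extending decidable fragments. Among his extensions are the \emph{separated Bernays--Sch\"onfinkel--Ramsey fragment (SBSR)} and the \emph{separated G\"odel--Kalm\'ar--Sch\"utte fragment (SGKS)}. They translate into the prefix classes $\exists^*\forall^*$ (BSR) and $\exists^*\forall\forall\exists^*$ without equality (GKS), respectively.

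Separateness is only a sufficient condition. As pointed out in~\cite[Section~4.2]{Voigt19}, it can be liberalized by inspecting the Boolean structure of the sentence. Consider
\begin{align*}
\varphi &:= \forall x \exists y \forall z.\, \bigl(C(z) \wedge P(x,z)\bigr) \vee \bigl(\neg C(z) \wedge Q(y,z)\bigr), \\
\psi &:= \forall x \exists y \forall z.\, \bigl(C(z) \wedge P(x,z)\bigr) \vee Q(y,z).
\end{align*}
The two sentences have the same prefix and the same atoms, and neither belongs to SBSR. The first is equivalent to $\bigl(\forall x z.\, C(z) \to P(x,z)\bigr) \wedge \bigl(\exists y \forall z.\, C(z) \vee Q(y,z)\bigr)$ and thus to a BSR sentence. The second has no BSR equivalent. To see this, interpret $C$ as $\mathbb{N}$, $P(x,z)$ as $x \neq z$, and $Q(y,z)$ as $z<y$. Then $\psi$ holds in $\mathbb{N}$ but in no finite substructure, which is impossible for a BSR sentence.

Where does this liberalization end? Equivalence to a BSR sentence is undecidable in general. But criteria based on prefixes, co-occurrences of variables, and Boolean structure have a feature in common: they are \emph{schematic}. They remain correct when every atom is replaced with a quantifier-free formula over the same variables. So one may ask for the best schematic criterion, and more generally for the best one that guarantees a $\Sigma_k$ equivalent, i.e.\ one with $k$ quantifier blocks starting with an existential block. We show that this criterion is decidable for every $k$.

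In a schematic analysis, each variable may be given a sort of its own. This places the question in a well-known decidable fragment of many-sorted logic.

\begin{definition}[Stratified sentences, cf.~\cite{ARS}]\label{def:stratified}
Let the sorts be linearly ordered. A sentence is \emph{stratified} if (a) the result sort of every function symbol is larger than all its argument sorts, and (b) in the negation normal form of the sentence, every existential quantifier has a larger sort than all universal quantifiers in whose scope it lies.
\end{definition}

There is no restriction on arities, on equality, or on the number of alternations. A \emph{separator} of $(\varphi_0,\varphi_1)$ is a sentence $\theta$ with $\varphi_0 \models \theta$ and $\varphi_1 \models \neg\theta$. It need not be stratified. Our main result is the following.

\begin{theorem}\label{thm:main}
Given $k \geq 1$ in unary and two sentences that are stratified with respect to the same order, it is decidable whether they have a $\Sigma_k$ separator over arbitrary structures. The problem is \coNN-complete, also for each fixed $k \geq 1$.
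\end{theorem}

The upper bound is elementary and uniform in $k$. The algorithm therefore cannot work by constructing the separator, since even for separated sentences the shortest $\Sigma_2$ equivalents have non-elementary length~\cite{Voigt17}. Instead, it searches for a finite certificate that no separator exists.

Earlier work on rewriting determines what can be achieved with a fixed list of rules. Fujiwara and Kurahashi~\cite{FK} do so for alternation and the prenexing rules. Chen and Mengel~\cite{CM} do so for width and a list of rules that leaves out distributivity. Our question is semantic and covers all sound schematic rules at once. Deciding the levels of the alternation hierarchy is a classical problem over finite words, see~\cite{PZ} and the recent preprint~\cite{DotDepth}, which announces decidability of all levels of the dot-depth hierarchy. We do not use these results, and we know of no earlier result of this kind for stratified sentences. The sources of our techniques are discussed in the sections that use them.

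\medskip\noindent
Our contributions are as follows.
\begin{enumerate}
\item[(1)] For arbitrary sentences and every level of the hierarchy, we characterize the absence of a separator by finite chains of models in which certain Skolem functions agree (Theorem~\ref{thm:preservation}).
\item[(2)] For stratified sentences, we reduce this condition to a single propositional satisfiability problem of doubly exponential size (Theorem~\ref{thm:upper}).
\item[(3)] We obtain the largest schematic extension of SBSR. Its membership problem, like the analogous problem on every other level, is in \coNN{} and is complete for this class when non-prenex sentences are admitted (Theorems~\ref{thm:schematic} and~\ref{thm:lower}).
\item[(4)] For GKS the best schematic criterion is undecidable, already for non-prenex sentences with four variables (Theorem~\ref{thm:GKS}).
\end{enumerate}

\section{Preliminaries}

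\subsubsection*{Syntax}

Vocabularies are finite and many-sorted, and may contain predicate and function symbols. Equality $\approx$ is available on every sort. The connectives $\to$ and $\leftrightarrow$ are abbreviations. A $\Sigma_k$ formula consists of $k$ alternating, possibly empty quantifier blocks, the first one existential, followed by a quantifier-free formula. The $\Pi_k$ formulas are defined dually. Up to equivalence, both classes are closed under $\wedge$ and $\vee$. BSR is the class of one-sorted relational $\Sigma_2$ sentences. Separators and equivalents are taken over the vocabulary of the given sentences.

The \emph{Skolem form} $\forall \bar x.\, \mu$ of a sentence $\varphi$ is obtained from its negation normal form as usual. Each existential variable is replaced with a fresh function symbol applied to the universal variables in whose scope it lies. For convenience, we add an unused variable to $\bar x$ and an unused Skolem constant of every sort.

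\subsubsection*{Semantics}

Structures may be finite or infinite, and all sorts are nonempty. Tuples, subsets, and maps are understood to respect sorts. A \emph{Skolemized model} of $\varphi$ is a model of its Skolem form. It satisfies $\varphi$, and every model of $\varphi$ can be expanded to one.

We write $\cA \subseteq \cB$ if $\cA$ is a substructure of $\cB$. An embedding is \emph{$n$-elementary} if it preserves all Boolean combinations of $\Sigma_n$ formulas. We write $\cA \preceq_n \cB$ if $\cA \subseteq \cB$ and the inclusion is $n$-elementary. The following facts are standard, cf.\ Keisler's sandwich theorem~\cite{Keisler,CK}.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(a)] If $(\varphi_0,\varphi_1)$ has no $\Sigma_{k+1}$ separator, then there are $\cA_0 \preceq_k \cA_1$ with $\cA_0 \models \varphi_0$ and $\cA_1 \models \varphi_1$.
\item[(b)] Let $\cC \preceq_{n+1} \cD$ be substructures of a reduct of $\cB$, defined by unary predicates of $\cB$. Then there are an elementary extension $\cB'$ of $\cB$ and an $n$-elementary embedding $\cD \to \cC'$ that fixes $\cC$ pointwise. Here $\cC'$ is the structure defined in $\cB'$ by the predicates for $\cC$.
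\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{$n$-diagram} of a structure is the set of Boolean combinations of $\Sigma_n$ formulas with parameters that hold in it. The existential closure of such a combination is equivalent to a $\Sigma_{n+1}$ formula.

(a) By compactness, $\varphi_0$ has a model $\cA_0$ that satisfies all $\Pi_{k+1}$ consequences of $\varphi_1$. The $k$-diagram of $\cA_0$ is consistent with $\varphi_1$, for otherwise one of these consequences would fail in $\cA_0$.

(b) Take the elementary diagram of $\cB$. Add the $n$-diagram of $\cD$, written with fresh constants for the elements outside $\cC$ and relativized to the predicates for $\cC$, and require the fresh constants to satisfy these predicates. Since $\cC \preceq_{n+1} \cD$, every finite subset can be satisfied in $\cB$. Now apply compactness.
\end{proof}

\subsubsection*{Additional Notation}

We write $[m]$ for $\{1,\ldots,m\}$. A \emph{domino system} consists of a finite set $\Theta$ of tiles and relations $\Hor,\Ver \subseteq \Theta^2$. A \emph{tiling} of a square or of $\mathbb{N}^2$ is a map $\tau$ into $\Theta$ such that $(\tau(i,j),\tau(i+1,j)) \in \Hor$ and $(\tau(i,j),\tau(i,j+1)) \in \Ver$ wherever defined.

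\section{A Preservation Theorem for All Levels}

The two lowest levels of the hierarchy have characterizations in terms of plain substructures, due to \L o\'s and Tarski and to Chang, \L o\'s, and Suszko. Keisler's characterization of the higher levels~\cite{Keisler} involves elementary extensions. This requirement refers to all formulas at once, and stating it by Skolem functions destroys stratification. We replace it with the requirement that the Skolem functions of the two given sentences agree at certain places in a long chain.

The pattern of these places is modeled on the true-stage relations that Montalb\'an~\cite{Montalban} uses to organize constructions like those of Ash and Knight~\cite{AK}. Related constructions connect the quantifier complexity of a theory with the Borel complexity of its class of models~\cite{AGLRZ}. We need a presentation of the patterns for which a Ramsey theorem holds.

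\begin{definition}[Tower]
Let $L$ be a linear order. An \emph{$L$-order} is a linear order together with a map $\delta$ that assigns an element of $L$ to every pair $s \leq t$, such that
\[ \delta(r,t) = \min\bigl(\delta(r,s),\delta(s,t)\bigr) \qquad \text{whenever } r \leq s \leq t . \]
We write $h(s) := \delta(s,s)$. An \emph{embedding} of $L$-orders is a strictly increasing map that preserves $\delta$.

A \emph{tower of height $k$} is a sequence $I = (I_0,\ldots,I_k)$ in which $I_0$ is the order $0<1$ and each further level $I_j$ is a possibly empty $I_{j-1}$-order. The elements of $I_k$ are the \emph{stages} of $I$. The \emph{label} of $s \in I_j$ is $\lambda(s) := h^j(s) \in \{0,1\}$. An \emph{embedding} of towers consists of strictly increasing maps on all levels that commute with $\delta$.
\end{definition}

Intuitively, $h(s)$ is a guess made at time $s$ about the level below, and $\delta(s,t)$ records how far this guess had to be withdrawn up to time $t$. A finite nonempty $L$-order $s_1 < \ldots < s_m$ is the same as a word
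\begin{equation}\label{eq:word}
h_1\, d_1\, h_2\, d_2 \ldots d_{m-1}\, h_m \qquad \text{over } L \text{ with } d_i \leq \min(h_i,h_{i+1}),
\end{equation}
where $h_i = h(s_i)$ and $\delta(s_i,s_j) = \min(d_i,\ldots,d_{j-1})$ for $i<j$. If $L$ is finite, we can \emph{concatenate} $L$-orders by using $\min L$ as the value of $\delta$ between them. Doing so level by level shows that any two finite towers of height $k$ embed into a third.

We define the relation $s \sqsubseteq t$, read ``$t$ confirms $s$'', by recursion on the level. On $I_0$ it is equality. On the higher levels,
\[ s \sqsubseteq t \quad\text{iff}\quad s \leq t, \quad \delta(s,t) = h(s), \quad\text{and}\quad h(s) \sqsubseteq h(t). \]
This relation is reflexive. It is also transitive, because $\delta(r,s)=h(r)$ and $\delta(s,t)=h(s)$ imply $h(r) \leq h(s)$ and hence $\delta(r,t)=h(r)$. Moreover, $s \sqsubseteq t$ implies $\lambda(s)=\lambda(t)$. Embeddings preserve and reflect $\sqsubseteq$ and preserve labels.

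For the rest of this section we fix arbitrary sentences $\varphi_0, \varphi_1$ with Skolem forms $\forall \bar x.\, \mu_0$ and $\forall \bar x.\, \mu_1$.

\begin{definition}[Realization]
A \emph{realization} of a tower assigns to every stage $s$ a Skolemized model $\cA_s^*$ of $\varphi_{\lambda(s)}$, with reduct $\cA_s$ to the original vocabulary, such that
\[ s \leq t \ \text{ implies } \ \cA_s \subseteq \cA_t, \qquad\text{and}\qquad s \sqsubseteq t \ \text{ implies } \ \cA_s^* \subseteq \cA_t^* . \]
\end{definition}

\begin{theorem}\label{thm:preservation}
Let $k \geq 0$. The pair $(\varphi_0,\varphi_1)$ has no $\Sigma_{k+1}$ separator if and only if every finite tower of height $k$ has a realization.
\end{theorem}

\begin{example}
For $k=0$ the condition asks for a model of $\varphi_0$ inside a model of $\varphi_1$. For $k=1$ it asks for arbitrarily long chains that alternate between models of $\varphi_0$ and models of $\varphi_1$. The witnesses for $\varphi_0$ must be kept forever, whereas those for $\varphi_1$ may be abandoned at each return to $\varphi_0$.
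\end{example}

Realizability of a tower $I$ can be expressed by a set $\Phi(I)$ of universal sentences. For every stage $s$ we take unary predicates $D_s$, one on each sort, and a copy $f^s$ of every Skolem symbol $f$ of $\varphi_{\lambda(s)}$. Let $\mu^s$ be $\mu_{\lambda(s)}$ written with these copies, and let $D_s(\bar x)$ stand for $\bigwedge_i D_s(x_i)$. Then $\Phi(I)$ consists of the universal closures of
\begin{align*}
& D_s(x) \to D_t(x) && \text{for } s \leq t,\\
& D_s(\bar x) \to D_s(g(\bar x)) && \text{for $g$ an original function symbol or some $f^s$},\\
& D_s(\bar x) \to \mu^s(\bar x) && \text{for every } s,\\
& D_s(\bar x) \to f^s(\bar x) \approx f^t(\bar x) && \text{for } s \sqsubseteq t .
\end{align*}
In a model of $\Phi(I)$ the predicates $D_s$ define a realization. Conversely, a realization yields a model on the union of its structures, with each $f^s$ extended arbitrarily.

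\subsection{From Inseparability to Realizations}

\begin{lemma}\label{lem:forward}
If $(\varphi_0,\varphi_1)$ has no $\Sigma_{k+1}$ separator, then every finite tower $I$ of height $k$ has a realization.
\end{lemma}
\begin{proof}
We show by induction on $j \leq k$ that $(I_0,\ldots,I_j)$ has a realization in which $s \leq t$ implies $\cA_s \preceq_{k-j} \cA_t$. For $j=0$ this is Lemma~\ref{lem:standard}(a), with arbitrarily chosen Skolem functions.

Let $j \geq 1$ and $n := k-j$, and let $s_1 < \ldots < s_m$ be the elements of $I_j$, where we may assume $m \geq 1$. We use the notation of~\eqref{eq:word}. By induction, $\Phi(I_0,\ldots,I_{j-1})$ has a model $\cB^1$ that defines an $(n+1)$-elementary chain $(\cB^1_\ell)_{\ell \in I_{j-1}}$. This property is expressed by a set of first-order sentences, so it passes to elementary extensions.

We construct an elementary chain $\cB^1,\ldots,\cB^m$. Given $\cB^i$ with $i<m$, apply Lemma~\ref{lem:standard}(b) to $\cB^i_{d_i} \preceq_{n+1} \cB^i_{h_i}$. We obtain $\cB^{i+1}$ and an $n$-elementary embedding
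\[ e_i \colon\ \cB^i_{h_i} \longrightarrow \cB^{i+1}_{d_i} \preceq_{n+1} \cB^{i+1}_{h_{i+1}} \]
that fixes $\cB^i_{d_i}$ pointwise. Let $\cA^*_{s_i}$ be $\cB^i_{h_i}$ equipped with the functions $f^{h_i}$ of $\cB^i$. It is a Skolemized model of $\varphi_{\lambda(s_i)}$, and each $e_i$ is an $n$-elementary embedding $\cA_{s_i} \to \cA_{s_{i+1}}$.

Suppose $s_i \sqsubseteq s_{i'}$. For $i \leq a < i'$ we then have $d_a \geq h_i$ and hence $\cA_{s_i} \subseteq \cB^a_{d_a}$. Thus the composite $e_{i'-1} \circ \cdots \circ e_i$ is the identity on $\cA_{s_i}$. On this set, $f^{h_i}$ has the same values in $\cB^i$ and in $\cB^{i'}$. In $\cB^{i'}$ it agrees there with $f^{h_{i'}}$, because $h_i \sqsubseteq h_{i'}$. So the composite embeds $\cA^*_{s_i}$ into $\cA^*_{s_{i'}}$. Passing to isomorphic copies turns the $e_i$ into inclusions and yields the required realization.
\end{proof}

\subsection{From Realizations to Inseparability}

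Call a tower \emph{rich} if for every level $j \geq 1$, every $s$ on that level, and all $d,\ell$ on level $j-1$ with $d \leq \min(h(s),\ell)$, there is some $t>s$ with $\delta(s,t)=d$ and $h(t)=\ell$.

\begin{lemma}\label{lem:rich}
For every $k$ there is a rich tower of height $k$ that is the union of an increasing sequence of finite towers and has a stage with label $0$.
\end{lemma}
\begin{proof}
In a finite tower we can meet a single requirement $(s,d,\ell)$ as follows. Write the level of $s = s_a$ as in~\eqref{eq:word}. Let $i \geq a$ be least with $d_i \leq d$, or let $i := m$ if there is no such index. Insert the two letters $d\,\ell$ directly after $h_i$. We have $d \leq h_i$, either because $i=a$ or because $h_i \geq d_{i-1} > d$. So the new word is again of the form~\eqref{eq:word}. The old values of $\delta$ are unchanged, and the new point is as required. Start with a tower that has one point of label $0$ on each level $j \geq 1$, and meet all requirements in turn.
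\end{proof}

The following proof uses model-theoretic forcing in the style of Robinson. A different forcing argument about quantifier complexity appears in~\cite{HK}.

\begin{lemma}\label{lem:backward}
If every finite tower of height $k$ has a realization, then $(\varphi_0,\varphi_1)$ has no $\Sigma_{k+1}$ separator.
\end{lemma}
\begin{proof}
Let $H$ be the tower from Lemma~\ref{lem:rich}. By compactness, $\Phi(H)$ has a countable model. Hence $H$ has a realization $(\cA_s^*)_s$ by countable structures.

On level $j$ of $H$ we define relations $\leq_0,\ldots,\leq_j$. The relation $\leq_0$ is $\leq$, and
\[ s \leq_{n+1} t \quad\text{iff}\quad s \leq t, \quad \delta(s,t)=h(s), \quad\text{and}\quad h(s) \leq_n h(t). \]
By induction on the level, each $\leq_n$ is transitive and contains $\sqsubseteq$.

\claim{I} The following hold on level $j$. (a) If $n<j$ and $s \leq_{n+1} t$, then there is some $u$ with $t \leq_n u$ and $s \sqsubseteq u$. (b) For every $s$ there is some $t$ with $s \leq_j t$ and $\lambda(t)=1$.

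\claimproof We use induction on $j$. For $j=0$, part (a) is void and part (b) holds with $t=1$. Let $j \geq 1$.

(a) Note that $h(s) \leq h(t)$. If $n=0$, richness yields $u>t$ with $\delta(t,u)=h(u)=h(s)$. If $n>0$, induction yields $\ell$ with $h(t) \leq_{n-1} \ell$ and $h(s) \sqsubseteq \ell$, and richness yields $u>t$ with $\delta(t,u)=h(t)$ and $h(u)=\ell$. In both cases we have $t \leq_n u$, $\delta(s,u)=h(s)$, and $h(s) \sqsubseteq h(u)$.

(b) Choose $\ell$ of label $1$ with $h(s) \leq_{j-1} \ell$, and then $t>s$ with $\delta(s,t)=h(s)$ and $h(t)=\ell$. \claimend

Suppose $\theta$ is a $\Sigma_{k+1}$ separator. We may write $\theta = \exists \bar x_k.\, \pi_k$, where $\pi_0$ is quantifier free and $\pi_{n+1} = \forall \bar x_n.\, \neg\pi_n$. For stages $s$ and tuples $\bar a$ from $\cA_s$ we define
\begin{align*}
s \Vdash \pi_0(\bar a) \quad&\text{iff}\quad \cA_s \models \pi_0(\bar a),\\
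s \Vdash \pi_{n+1}(\bar a) \quad&\text{iff}\quad \text{there are no $t \sqsupseteq s$ and $\bar b$ from $\cA_t$ with } t \Vdash \pi_n(\bar a,\bar b).
\end{align*}

\claim{II} If $s \Vdash \pi_n(\bar a)$ and $s \leq_n t$, then $t \Vdash \pi_n(\bar a)$. In particular, this holds if $s \sqsubseteq t$.

\claimproof For $n=0$ this follows from $\cA_s \subseteq \cA_t$. Let $s \Vdash \pi_{n+1}(\bar a)$ and $s \leq_{n+1} t$, and suppose that $t' \Vdash \pi_n(\bar a,\bar b)$ for some $t' \sqsupseteq t$. Then $s \leq_{n+1} t'$. By Claim~I(a) there is some $u$ with $t' \leq_n u$ and $s \sqsubseteq u$. By induction, $u \Vdash \pi_n(\bar a,\bar b)$. This contradicts $s \Vdash \pi_{n+1}(\bar a)$. \claimend

\claim{III} For every stage $s$ there is a sequence $s = s_0 \sqsubseteq s_1 \sqsubseteq \ldots$ such that $\cU := \bigcup_i \cA_{s_i}$ satisfies $\varphi_{\lambda(s)}$, and such that for all $n \leq k$ and all $\bar a$ from $\cU$ we have $\cU \models \pi_n(\bar a)$ if and only if $s_i \Vdash \pi_n(\bar a)$ for some $i$.

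\claimproof For any such sequence, the $\cA^*_{s_i}$ form a chain of models of the Skolem form of $\varphi_{\lambda(s)}$. This form is universal, so $\cU \models \varphi_{\lambda(s)}$.

By countability we can build the sequence so that every pair $(n,\bar a)$ with $n<k$ and $\bar a$ from $\cU$ is treated at some step $i$ at which $\bar a$ lies in $\cA_{s_i}$. If $s_i \Vdash \pi_{n+1}(\bar a)$, we let $s_{i+1} := s_i$. Otherwise we choose $s_{i+1} \sqsupseteq s_i$ and $\bar b$ with $s_{i+1} \Vdash \pi_n(\bar a,\bar b)$. Thus some member of the sequence forces $\pi_{n+1}(\bar a)$ or some member forces an instance $\pi_n(\bar a,\bar b)$. By Claim~II and the definition of $\Vdash$, these two cases exclude each other. The asserted equivalence follows by induction on $n$. \claimend

Apply Claim~III to a stage of label $0$. The union satisfies $\varphi_0$ and hence $\theta$. So $s \Vdash \pi_k(\bar a)$ for some stage $s$ and some $\bar a$. By Claims~I(b) and~II, some stage $t$ of label $1$ forces $\pi_k(\bar a)$ as well. Applied to $t$, Claim~III yields a model of $\varphi_1 \wedge \theta$, which is a contradiction.
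\end{proof}

Lemmas~\ref{lem:forward} and~\ref{lem:backward} together prove Theorem~\ref{thm:preservation}.

\section{Stratified Sentences}

Stratified sentences have finite Herbrand universes, and so their satisfiability is decidable~\cite{ARS}. For this reason they are used in the deductive verification of distributed protocols~\cite{Paxos}. If $\varphi_0$ and $\varphi_1$ are stratified, then so is $\Phi(I)$. Hence we can decide realizability for each single finite tower, and it remains to handle all towers at once.

We do so by passing to solutions that treat isomorphic tuples of stages alike. This strategy goes back to Ramsey's treatment of BSR~\cite{Ramsey}. With structural Ramsey theorems in place of the original one, it has been used to decide definability questions in~\cite{BPT} and infinite constraint satisfaction problems in~\cite{KKOT}.

\subsection{A Ramsey Theorem for Towers}

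A class of finite structures has the \emph{Ramsey property} if for all members $J,K$ and every $c$ there is a member $I$ such that the following holds. For every coloring of the embeddings $J \to I$ with $c$ colors, there is a copy of $K$ in $I$ such that all embeddings of $J$ into this copy have the same color.

We use two standard consequences. First, finitely many structures $J$ can be handled simultaneously, by iterating the property. Second, the property has a \emph{product form}: for given $J_a, K_a$ with $a \in [r]$, there are $I_a$ such that every $c$-coloring of the tuples of embeddings $J_a \to I_a$ is constant on the tuples into suitable copies of the $K_a$. To see this, homogenize the last coordinate first, using the induced colorings of the other coordinates as colors.

Our $L$-orders are convexly ordered ultrametric spaces with an additional value on the diagonal. Without the diagonal, their Ramsey property is due to Nguyen Van Th\'e~\cite{NVT}, and a version with a variable distance set appears in~\cite{BKKM}. We include a proof of the variant that we need and then iterate it.

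\begin{lemma}\label{lem:Lorders}
For every finite linear order $L$, the finite $L$-orders have the Ramsey property.
\end{lemma}
\begin{proof}
We use induction on $|L|$. For $L=\emptyset$ there is only the empty $L$-order. Otherwise let $\ell := \min L$ and $L' := L \setminus \{\ell\}$. Cut an $L$-order between all neighbors with $\delta = \ell$. Each of the resulting \emph{blocks} is either a \emph{dot}, i.e.\ a single point with $h=\ell$, or a nonempty $L'$-order. Embeddings send distinct blocks into distinct blocks of the same kind.

Let $J$ have $r$ blocks and $K$ have $q$ blocks. We may assume that $J$ embeds into $K$. By Ramsey's theorem, choose $m$ such that every $c$-coloring of the $r$-subsets of $[m]$ has a homogeneous $q$-subset. For $L'$-orders $Y_1,\ldots,Y_m$, let $\langle Y_1,\ldots,Y_m\rangle$ be the concatenation of $m$ \emph{segments}, the $i$-th of which is a dot followed by $Y_i$. An embedding of $J$ has \emph{position} $\{i_1<\ldots<i_r\}$ if it sends the $a$-th block into segment $i_a$ for every $a$. The embeddings of a given position correspond to the tuples of embeddings of those blocks of $J$ that are not dots into the respective $Y_{i_a}$.

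Fix a position and $Y_1,\ldots,Y_m$. By the product form of the induction hypothesis, there are $Y_1',\ldots,Y_m'$ such that, for every coloring of the embeddings into $\langle Y'_1,\ldots,Y'_m\rangle$, we can shrink each $Y_i'$ to a copy of $Y_i$ so that the remaining embeddings of this position have the same color.

Start with $Y_1=\ldots=Y_m=Y$, where $Y$ is an $L'$-order into which all blocks of $K$ other than dots embed. Apply the preceding step once for each position, and let $I$ be the result. For every coloring, $I$ contains a copy of $\langle Y,\ldots,Y\rangle$ in which the color of an embedding that has a position depends only on that position. Choose a homogeneous set of $q$ segments and embed the blocks of $K$ into them, one block per segment. Every embedding of $J$ into this copy of $K$ has a position inside the homogeneous set.
\end{proof}

\begin{lemma}\label{lem:ramsey}
For every $k$, the finite towers of height $k$ have the Ramsey property.
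\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Let $k \geq 1$, and let $J^-,K^-$ be $J,K$ without their top levels. By induction, choose $I^-$ for $J^-$, $K^-$, and $c$. Let $L$ be the top level of $I^-$. Every embedding $u \colon J^- \to I^-$ turns $J_k$ into an $L$-order $J^u$, by composing $\delta$ with $u$. Likewise, every $v \colon K^- \to I^-$ yields an $L$-order $K^v$. Let $Y$ be the concatenation of all the $K^v$. By Lemma~\ref{lem:Lorders}, choose an $L$-order $X$ that works for $Y$, $c$, and all the $J^u$ simultaneously. Let $I$ be $I^-$ with the new top level $X$.

An embedding $J \to I$ is a pair $(u,g)$, where $u \colon J^- \to I^-$ and $g \colon J^u \to X$. Given a coloring, there is a copy of $Y$ in $X$ such that, for embeddings $g$ into this copy, the color of $(u,g)$ depends only on $u$. Assign this color to $u$, or any color if there is no such $g$. Choose $v \colon K^- \to I^-$ whose image is homogeneous for this coloring. Then $v$, together with an embedding of $K^v$ into the copy of $Y$, gives the required copy of $K$.
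\end{proof}

\subsection{The Decision Procedure}

\begin{theorem}\label{thm:upper}
Let $k \geq 0$, and let $\varphi_0,\varphi_1$ be stratified with respect to the same order. Let $N$ be their total length, including the vocabulary. In time $2^{2^{O(k+N\log N)}}$ one can compute a propositional formula $\Gamma$ that is satisfiable if and only if $(\varphi_0,\varphi_1)$ has no $\Sigma_{k+1}$ separator.
\end{theorem}
\begin{proof}
All towers in this proof are finite and of height $k$. Let $G(I)$ be the set of ground instances of $\Phi(I)$ and of the equality axioms for its vocabulary, viewed as propositional formulas over the ground atoms. By Herbrand's theorem, $I$ has a realization if and only if $G(I)$ is satisfiable. An embedding $I \to I'$ renames the stages in the symbols $D_s$ and $f^s$, and thereby maps $G(I)$ into $G(I')$.

Every function symbol leads to a larger sort. Hence ground terms have depth at most $N$ and at most $N^N$ symbols, \emph{independently of $I$}. So there is some $d = 2^{O(N \log N)}$ such that each ground atom and each member of $G(I)$ mentions at most $d$ stages. By~\eqref{eq:word}, the map $\delta$ takes at most $2m$ values on $m$ points. Therefore $d$ stages generate a subtower with $O(2^k d)$ points. Let $\cJ$ contain one representative of each isomorphism type of towers generated by at most $d$ stages. Every member of $G(I)$ is then the image of a member of some $G(J)$ with $J \in \cJ$ under an embedding $J \to I$.

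Call two ground atoms, possibly over different towers, \emph{similar} if an isomorphism between the subtowers generated by their stages turns one into the other. Let $\Gamma$ be the conjunction of all members of all $G(J)$ with $J \in \cJ$, where similar atoms are regarded as the same propositional variable.

\claim{I} If $\Gamma$ is satisfiable, then so is every $G(I)$.

\claimproof Give each ground atom over $I$ the truth value of its similarity class. Embeddings map atoms to similar atoms. So every member of $G(I)$ has the same truth value as some conjunct of $\Gamma$. \claimend

\claim{II} If every $G(I)$ is satisfiable, then so is $\Gamma$.

\claimproof Let $K$ be a tower into which all members of $\cJ$ embed. Let $c$ bound the number of truth assignments to the ground atoms over any $J \in \cJ$. By Lemma~\ref{lem:ramsey}, choose $I$ for $K$, $c$, and all $J \in \cJ$ simultaneously. Let $\nu$ satisfy $G(I)$. Color each embedding $e \colon J \to I$ with the assignment $A \mapsto \nu(e(A))$, and identify $K$ with a copy on which all these colorings are constant.

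Two similar atoms over $K$ have the form $e(A)$ and $e'(A)$, for a single atom $A$ over some $J \in \cJ$ and two embeddings $e,e' \colon J \to K$. So they have the same value under $\nu$. Every variable of $\Gamma$ is represented by an atom over $K$, and every conjunct of $\Gamma$ by a member of $G(K)$. Hence $\nu$ induces a satisfying assignment for $\Gamma$. \claimend

By Theorem~\ref{thm:preservation} and the two claims, $\Gamma$ has the stated property. For the time bound, note that each member of $\cJ$ is described by $k$ words of the form~\eqref{eq:word}, and each member of $G(J)$ by a string, all of length $2^{O(k+N\log N)}$. We can enumerate all such descriptions. Similarity is easy to test, because an isomorphism between finite towers is unique if it exists.
\end{proof}

Guessing an assignment for $\Gamma$ places inseparability in \NN. This proves the upper bound in Theorem~\ref{thm:main}. The lower bound will follow from Theorem~\ref{thm:lower}.

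\begin{corollary}\label{cor:least}
Let $\varphi$, $\neg\varphi$, and a background sentence $\zeta$ be stratified with respect to the same order. One can compute the least $k \geq 1$ such that $\varphi$ is equivalent to a $\Sigma_k$ sentence over the models of $\zeta$, together with such a sentence. The same holds for $\Pi_k$.
\end{corollary}
\begin{proof}
The $\Sigma_k$ sentences in question are the $\Sigma_k$ separators of $(\zeta \wedge \varphi, \zeta \wedge \neg\varphi)$. We test $k=1,2,\ldots$ until one exists. This happens at the latest at the level of a prenex form of $\varphi$. A separator is then found by enumerating sentences and proofs. For $\Pi_k$, exchange $\varphi$ and $\neg\varphi$.
\end{proof}

\section{The Largest Schematic Extension of BSR}

We now return to one-sorted relational logic. The translations in~\cite{Voigt19} duplicate quantifiers and move them into subformulas. It is therefore natural to admit non-prenex sentences.

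\begin{definition}[Schemes]
Fix variables $x_1, x_2, \ldots$\,. A relational sentence is \emph{ordered} if a quantifier for $x_j$ lies in the scope of a quantifier for $x_i$ only when $i<j$. An \emph{instance} of an ordered sentence is obtained by uniformly replacing each atom $A$ with a relational quantifier-free formula whose variables all occur in $A$. The sentence is \emph{schematically $\Sigma_k$} if each of its instances is equivalent to a $\Sigma_k$ sentence.

A \emph{scheme} is an ordered sentence without equality in which each predicate symbol always has the same argument list, and this list consists of distinct variables.
\end{definition}

Every prenex sentence is ordered, up to the names of its variables. With an ordered sentence $\varphi$ we associate the scheme $\varphi^\circ$ obtained by replacing each atom $A$ with $P_A(\bar v)$. Here $P_A$ is a fresh symbol and $\bar v$ lists the variables of $A$. We let $\varphi^\sigma$ be the many-sorted version of $\varphi^\circ$ in which $x_i$ has sort $i$. Both $\varphi^\sigma$ and $\neg\varphi^\sigma$ are stratified.

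\subsection{Upper Bound}

\begin{lemma}\label{lem:scheme}
For an ordered sentence $\varphi$ and $k \geq 1$, the following are equivalent.
(a) $\varphi$ is schematically $\Sigma_k$.
(b) $\varphi^\circ$ is equivalent to a $\Sigma_k$ sentence.
(c) $\varphi^\sigma$ is equivalent to a many-sorted $\Sigma_k$ sentence.
\end{lemma}
\begin{proof}
Since $\varphi^\circ$ is an instance of $\varphi$, (a) implies (b). Every instance of $\varphi$ arises from $\varphi^\circ$ by substituting quantifier-free formulas for predicate symbols. Such substitutions preserve equivalences and prefixes, so (b) implies (a).

Assume (c). A one-sorted structure may be regarded as a many-sorted one in which all sorts have the same domain. Erasing the sorts from a $\Sigma_k$ equivalent of $\varphi^\sigma$, with its variables named apart, therefore gives (b).

Assume (b), and let $\theta$ be a $\Sigma_k$ equivalent of $\varphi^\circ$. From a structure $\cB$ with sorts $B_1,\ldots,B_n$ we form a one-sorted structure $\cB^\times$ on $B_1 \times \ldots \times B_n$. If $P_A$ has the argument list $x_{i_1},\ldots,x_{i_r}$, then $P_A(b^1,\ldots,b^r)$ holds in $\cB^\times$ exactly when $P_A(b^1_{i_1},\ldots,b^r_{i_r})$ holds in $\cB$. We have $\cB \models \varphi^\sigma$ if and only if $\cB^\times \models \varphi^\circ$, that is, if and only if $\cB^\times \models \theta$. The last condition is expressed in $\cB$ by the $\Sigma_k$ sentence obtained from $\theta$ by replacing each variable with an $n$-tuple of variables and reading equality componentwise.
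\end{proof}

\begin{theorem}\label{thm:schematic}
Given $k \geq 1$ in unary and an ordered sentence, one can decide in \coNN{} whether the sentence is schematically $\Sigma_k$.

The schematically $\Sigma_2$ sentences form the largest class of ordered sentences that is closed under instances and contains only sentences with a BSR equivalent. This class properly contains SBSR, has the finite model property, and has a decidable satisfiability problem.
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:scheme} and Theorem~\ref{thm:upper}. An instance of an instance is an instance, so the class is closed under instances. It is the largest such class by its definition. SBSR is closed under instances and translates into BSR~\cite{Voigt19}, so it is contained in the class. The scheme $\varphi$ from the introduction shows that the containment is proper. Finally, a BSR equivalent can be found by enumerating proofs, and BSR has the finite model property and is decidable~\cite{Ramsey}.
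\end{proof}

The statements about the largest class remain true when we restrict attention to prenex sentences. For a scheme, being schematically $\Sigma_k$ is the same as having a $\Sigma_k$ equivalent. This applies, in particular, to Herzig's ordered fragment~\cite{Herzig}. If its variables are named by nesting depth, all atoms take the form $P(x_1,\ldots,x_m)$. So the least alternation level of any of its sentences is computable.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For every fixed $k \geq 1$, it is \coNN-hard to decide whether a given, not necessarily prenex, scheme is equivalent to a $\Sigma_k$ sentence.
\end{theorem}
\begin{proof}
We use the standard \NN-complete bounded domino problem (cf.~\cite[Section~6.1]{BGG}). Its input is a domino system, a tile $t_0$, and $n$ in unary. It asks for a tiling of the square of side length $N_n$ with $t_0$ at the origin, where $N_i := 2^{2^i}$.

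For $0 \leq i \leq n$ we use the variables $W_i := \{a_i,b_i,a_i',b_i'\}$. They are ordered as listed and precede those of $W_{i+1}$. We call $(a_i,a_i')$ and $(b_i,b_i')$ the \emph{matched pairs} of $W_i$. Below, a predicate letter with two different argument lists denotes two different symbols. Free variables are universally quantified in increasing order. The scheme $\beta$ is the conjunction of three groups of formulas.

First, for $w \in W_0$ and matched pairs $(v,v')$ of $W_0$, we take $\exists w.\, Z(w)$ and $\exists w.\, M(w)$, and
\[ (Z(v) \wedge Z(v')) \vee (M(v) \wedge M(v')) \to E(v,v'), \qquad Z(v) \wedge M(v') \to S(v,v'). \]
Second, let $i<n$ and write $a,b,a',b'$ for the variables of $W_i$. For $w \in W_{i+1}$ and matched pairs $(v,v')$ of $W_{i+1}$, we take
\begin{align*}
&\forall a \forall b \exists w.\, C(a,b,w), \qquad C(a,b,w) \wedge E(a,a') \wedge E(b,b') \to C(a',b',w),\\
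&C(a,b,w) \wedge Z(a) \wedge Z(b) \to Z(w), \qquad C(a,b,w) \wedge M(a) \wedge M(b) \to M(w),\\
&C(a,b,v) \wedge C(a',b',v') \wedge E(a,a') \wedge E(b,b') \to E(v,v'),\\
&C(a,b,v) \wedge C(a',b',v') \wedge \bigl( (E(a,a') \wedge S(b,b')) \vee (S(a,a') \wedge M(b) \wedge Z(b')) \bigr) \to S(v,v').
\end{align*}
Third, writing $a,b,a',b'$ for the variables of $W_n$, we take
\begin{align*}
&\textstyle\bigvee_{t \in \Theta} D_t(a,b), \qquad Z(a) \wedge Z(b) \to D_{t_0}(a,b), \\
&D_t(a,b) \wedge E(a,a') \wedge E(b,b') \to D_t(a',b') && \text{for } t \in \Theta,\\
&D_t(a,b) \wedge S(a,a') \wedge E(b,b') \to \neg D_u(a',b') && \text{for } (t,u) \notin \Hor,\\
&D_t(a,b) \wedge E(a,a') \wedge S(b,b') \to \neg D_u(a',b') && \text{for } (t,u) \notin \Ver .
\end{align*}

If a tiling exists, then $\beta^\sigma$ has a finite model. The variables of $W_i$ range over $\{0,\ldots,N_i-1\}$. The letters $Z,M,E,S$ denote zero, maximum, equality, and successor, $C(a,b,w)$ means $w = aN_i+b$, and the $D_t$ describe the tiling.

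Conversely, consider any model of $\beta^\sigma$. By induction on $i$, we choose elements $[p]_v$ for $v \in W_i$ and $p<N_i$ such that $Z([0]_v)$ and $M([N_i-1]_v)$ hold, and such that $E([p]_v,[p]_{v'})$ and $S([p]_v,[p+1]_{v'})$ hold for matched pairs. For $i=0$ the first group provides them. In the step, let $[pN_i+q]_w$ be a witness for $\exists w.\, C([p]_a,[q]_b,w)$. The second group then gives the required facts. Finally, let $\tau(p,q)$ be any $t$ with $D_t([p]_{a_n},[q]_{b_n})$, and choose $t_0$ at the origin. By the third group, $\tau$ is a tiling.

Now let $\rho := \forall z_1 \exists z_2 \ldots Q z_k.\, R(z_1,\ldots,z_k)$, with fresh variables and $k$ alternating quantifiers. It has no $\Sigma_k$ equivalent. Otherwise, interpreting $R$ by decidable relations on $\mathbb{N}$ with one further parameter would show that every $\Pi^0_k$ set is $\Sigma^0_k$. By Lemma~\ref{lem:scheme}, $\rho^\sigma$ has no $\Sigma_k$ equivalent either.

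If there is no tiling, then $(\beta \wedge \rho)^\sigma$ is unsatisfiable and so has a $\Sigma_k$ equivalent. If there is a tiling, fix a finite model of $\beta^\sigma$. In a $\Sigma_k$ equivalent of $(\beta \wedge \rho)^\sigma$ we could expand the quantifiers over the sorts of this model into finite conjunctions and disjunctions, and evaluate the atoms over these sorts. The result would be a $\Sigma_k$ equivalent of $\rho^\sigma$, which does not exist. By Lemma~\ref{lem:scheme}, the scheme $\beta \wedge \rho$ thus has a $\Sigma_k$ equivalent if and only if there is no tiling.
\end{proof}

Applied to the pairs $(\varphi^\sigma,\neg\varphi^\sigma)$, this gives the lower bound in Theorem~\ref{thm:main} and completes its proof.

\section{The G\"odel--Kalm\'ar--Sch\"utte Fragment}

GKS consists of the relational $\exists^*\forall\forall\exists^*$ sentences without equality. Like BSR, it is decidable and has the finite model property~\cite{BGG}. Its extension SGKS is also defined by a schematic criterion~\cite{Voigt19}. All instances without equality of a scheme have GKS equivalents exactly when the scheme itself has one. Since GKS lies inside $\Sigma_3$, one might expect an analogue of Theorem~\ref{thm:schematic}. There is none: the bound on the length of the universal block makes the question undecidable.

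\begin{theorem}\label{thm:GKS}
It is undecidable whether a given, not necessarily prenex, scheme with four variables is equivalent to a GKS sentence. This remains true if equality is allowed in the equivalent sentence.
\end{theorem}
\begin{proof}
It is undecidable whether a domino system tiles $\mathbb{N}^2$~\cite{Berger}. Given such a system, we use the variables $p,x,x',y$, in this order. Let $\alpha$ be the universal closure of the conjunction of
\begin{align}
& U(p,x) \wedge U'(p,x') \wedge \neg N(x,x') \to \bigl(T(x,y) \leftrightarrow T'(x',y)\bigr), \label{g1}\\
& U(p,x) \wedge R(x,y) \to W(p,y), \qquad T(x,y) \wedge T'(x',y) \to E(x,x'), \label{g2}\\
& E(x,x') \wedge R(x,y) \to R'(x',y), \qquad R'(x',y) \wedge T(x,y) \to N(x,x'), \label{g3}\\
& U(p,x) \wedge U'(p,x') \to \textstyle\bigvee_{t \in \Theta} D_t(x,x'), \label{g4}\\
& D_t(x,x') \wedge R(x,y) \to F_t(x',y), \qquad F_t(x',y) \wedge T(x,y) \to \neg D_u(x,x'), \label{g5}\\
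& D_t(x,x') \wedge R'(x',y) \to F'_t(x,y), \qquad F'_t(x,y) \wedge T'(x',y) \to \neg D_{u'}(x,x'), \label{g6}
\end{align}
where $t$ ranges over $\Theta$, and $u,u'$ range over the tiles with $(t,u) \notin \Hor$ and $(t,u') \notin \Ver$. Further, let
\begin{align*}
\gamma &:= \forall x \forall x'.\, N(x,x') \to \exists y.\, R(x,y),\\
\chi &:= W(p,y) \to U(p,x) \wedge U'(p,x') \wedge T(x,y) \wedge T'(x',y),\\
\eta^* &:= \forall p \exists x \exists x' \forall y.\, \chi, \qquad \eta := \forall p \forall y \exists x \exists x'.\, \chi .
\end{align*}
Then $\varphi := \neg\alpha \vee (\gamma \wedge \eta^*)$ is a scheme with four variables. Clearly $\eta^* \models \eta$.

\claim{I} If there is no tiling, then $\varphi$ is equivalent to a GKS sentence.

\claimproof The sentence $\neg\alpha \vee (\gamma \wedge \eta)$ has a prenex form in GKS. So it suffices to show that a model of $\alpha \wedge \gamma \wedge \eta \wedge \neg\eta^*$ yields a tiling.

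Let $\eta^*$ fail at $p_0$. The set $W_0 := \{c \mid W(p_0,c)\}$ is then nonempty. For $c \in W_0$, let $\xi(c),\xi'(c)$ be witnesses for $x,x'$ provided by $\eta$. Suppose that $N(\xi(c),\xi'(c'))$ fails for all $c,c' \in W_0$. By~\eqref{g1}, any one pair $\xi(c),\xi'(c)$ then serves as a witness for all $y$, which contradicts the choice of $p_0$. Hence there is some $c_0 \in W_0$ such that $\xi(c_0)$ has an $N$-successor.

Suppose that $c_i \in W_0$ is given and that $a_i := \xi(c_i)$ has an $N$-successor. Put $b_i := \xi'(c_i)$. By $\gamma$ there is some $c_{i+1}$ with $R(a_i,c_{i+1})$. By~\eqref{g2} we have $c_{i+1} \in W_0$ and $E(a_i,b_i)$. By~\eqref{g3} we have $R'(b_i,c_{i+1})$ and $N(\xi(c_{i+1}),b_i)$. So the construction continues forever. By~\eqref{g4} we can choose $\tau(i,j)$ such that $D_{\tau(i,j)}(a_i,b_j)$ holds. Since $R(a_i,c_{i+1})$ and $T(a_{i+1},c_{i+1})$ hold, \eqref{g5} gives the horizontal condition. Likewise, \eqref{g6} gives the vertical one. \claimend

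\claim{II} If there is a tiling $\tau$, then $\varphi$ has no $\exists^*\forall\forall\exists^*$ equivalent, even with equality.

\claimproof Let $\cC$ have the distinct elements $p_0$ and $a_i,b_i,c_i$ for $i \in \mathbb{N}$. For all $i,j$, and with $t := \tau(i,j)$, exactly the following atoms hold in $\cC$:
\begin{gather*}
U(p_0,a_i),\quad U'(p_0,b_i),\quad W(p_0,c_i),\quad T(a_i,c_i),\quad T'(b_i,c_i),\quad R(a_i,c_{i+1}),\quad R'(b_i,c_{i+1}),\\
E(a_i,b_i),\quad N(a_i,b_j) \text{ if } i \neq j,\quad D_t(a_i,b_j),\quad F_t(b_j,c_{i+1}),\quad F'_t(a_i,c_{j+1}).
\end{gather*}
Then $\cC$ satisfies $\alpha$, and $\eta^*$ fails at $p_0$.

Call a finite substructure of $\cC$ \emph{good} if it satisfies $\gamma \wedge \eta^*$. Any one or two elements of $\cC$ lie in a good substructure. If $p_0$ is among them, some set $\{p_0,a_i,b_i,c_i\}$ will do. Otherwise, it suffices to add $c_{i+1}$ for each $a_i$ among them.

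Let $\cA$ be the disjoint union of countably infinitely many copies of each good substructure, and let $\cB$ be the disjoint union of $\cA$ and $\cC$. Then $\cA \models \gamma \wedge \eta^*$, and so $\cA \models \varphi$. In any violation of one of \eqref{g1}--\eqref{g6}, the elements involved are connected by true atoms. Hence $\alpha$ is preserved under disjoint unions as well as substructures. So $\cB \models \alpha \wedge \neg\eta^*$, and thus $\cB \not\models \varphi$.

Let $\theta = \exists \bar z\, \forall v v'\, \exists \bar w.\, \psi$, with quantifier-free $\psi$, hold in $\cA$ with witnesses $\bar e$ for $\bar z$. Any two elements of $\cB$ lie in the union of $\cA$ and some good $\cD \subseteq \cC$. This union is isomorphic to $\cA$ by an isomorphism that fixes $\bar e$, because $\cA$ contains infinitely many copies of $\cD$ that are disjoint from $\bar e$. So the union contains witnesses for $\bar w$. Therefore $\cB \models \theta$, and $\theta$ is not equivalent to $\varphi$. \claimend

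The two claims give the required reduction.
\end{proof}

\section{Conclusion}

Separateness of variables gives sufficient conditions for removing quantifier alternations. We have shown that the optimal schematic condition is decidable on every level of the alternation hierarchy, as a special case of a decision procedure for stratified sentences. For BSR, the search for more liberal schematic criteria thus has an end point with a decidable syntax. For GKS, and with non-prenex sentences admitted, no decidable criterion is optimal.

Several questions remain open. Our lower bound and our undecidability proof use non-prenex schemes, and both problems might be easier for prenex ones. We have not settled the case of the Ackermann fragment $\exists^*\forall\exists^*$ as the target. Moreover, Theorem~\ref{thm:preservation} relies on compactness, so our results do not address equivalence over finite structures only. Finally, that theorem holds for arbitrary sentences, and stratification was needed only to bound the number of stages in a ground term. It would be interesting to find other decidable fragments for which realizability of all towers can be tested.

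\end{document}
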